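# Optimal Separations in Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joseph, Mao, and Roth separated fully and sequentially interactive local privacy using a problem with sample complexities $O(k/\varepsilon^2)$ and $\Omega(2^k/\varepsilon^2)$, whose records have length quadruply exponential in $k$. We obtain the same separation with records of $2^k$ bits, and prove three simulations that limit every possible separation. A fully interactive protocol with $n\ge\varepsilon^{-2}$ users and $d$-bit records can be simulated 1) noninteractively with $2^{O(\varepsilon^2n)}/\varepsilon^2$ users, 2) sequentially with $O(\varepsilon^2n^2d)$ users, and 3) sequentially with $\varepsilon n^{3/2}\,\mathrm{poly}(d,\log n)$ users. The exponential in the first bound, the exponent of $d$ in the second, and the exponent of $n$ in the third are optimal. These results settle both open problems of Joseph, Mao, and Roth: no superexponential separation exists, and learning parity takes exponentially many samples even with full interaction.

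## 1 Introduction

Differential privacy [DMNS06] limits how much the outcome of a computation may depend on one person's record. In its *local* version [KLNRS11], nobody collects the records. Each of $n$ users keeps one, the users exchange randomized messages in public, and the whole exchange must be private.

Local protocols are classified by how they schedule these messages. A *noninteractive* protocol fixes all its questions in advance. A *sequentially interactive* protocol [DJW13] chooses questions adaptively but hears from each user once. A *fully interactive* protocol may return to a user as often as it likes.

Joseph, Mao, and Roth [JMR19] proved that returning to users can save an exponential factor. The hidden layers problem takes $O(k/\varepsilon^2)$ users with full interaction and $\Omega(2^k/\varepsilon^2)$ with sequential interaction. Its records, however, are enormous. In terms of the record length $d$, the usual size parameter in learning, their lower bound is below $(\log\log\log d)/\varepsilon^2$. They asked whether the gap can be superexponential, and whether full interaction allows parity to be learned from subexponentially many samples. To our knowledge, their separation has not been improved and neither question has been answered.

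### 1.1 Our Contributions

Throughout, $0<\varepsilon\le1$. The informal statements below take errors to be constant and assume $n\ge\varepsilon^{-2}$. Our first result raises the sequential lower bound from triply logarithmic to linear in $d$.

**Theorem 1.1** (Informal version of Theorem 4.5). *There is a problem on $d$-bit records whose sample complexity is $\Theta(\log d/\varepsilon^2)$ with full interaction and $\Theta(d/\varepsilon^2)$ with sequential interaction.*

As in [JMR19], each user holds one of two records. Since $O(d/\varepsilon^2)$ users suffice to learn both records, no problem of this kind is harder for sequential protocols. Next we show that no problem of any kind has a superexponential gap.

**Theorem 1.2** (Informal version of Theorem 3.2). *Every fully interactive protocol with $n$ users has a noninteractive simulation with $2^{O(\varepsilon^2n)}/\varepsilon^2$ users, whatever the record length.*

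For short records the gap is only polynomial.

**Theorem 1.3** (Informal version of Theorem 5.2). *Every fully interactive protocol with $n$ users and $d$-bit records has a sequential simulation with $O(\varepsilon^2n^2d)$ users.*

A separation of $k/\varepsilon^2$ from $2^k/\varepsilon^2$ therefore requires $d=\Omega(2^k/k^2)$, and Theorem 1.1 attains $d=2^k$. Theorem 1.3 also shows that fully interactive local learning from polynomially many samples coincides with statistical query learning (Corollary 5.3). For parity on $k$ bits we prove a lower bound of $\Omega(2^k/\varepsilon^2)$ (Corollary 5.4), confirming the conjecture in [JMR19].

Finally, we find the correct exponent of $n$.

**Theorem 1.4** (Informal version of Theorems 6.1 and 7.1). *A sequential simulation with $\varepsilon n^{3/2}\,\mathrm{poly}(d,\log n)$ users always exists. Conversely, $\Omega(\varepsilon n^{3/2}/\sqrt{\log n})$ users can be necessary even when $d=O(\log n)$.*

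### 1.2 Related Work

The closest work is [JMR19]. Its lower bound rests on the analysis by Ganor, Kol, and Raz [GKR16] of a problem of Braverman [Bra13]. We use a variant of that problem and the same fully interactive protocol, but our lower bound has a different source: the answer must be readable from the public transcript. Our problem is easy when only the two players need to know the answer, so compression theorems for that setting, such as [BK18], do not apply. Ben-Sasson and Maor [BSM15] studied other effects of public outputs. Our rectangle argument is related to classical bounds for disjointness [BFS86, BJKS04].

Joseph, Mao, Neel, and Roth [JMNR19] gave a sequential simulation whose overhead is the protocol's *compositionality*, which is not bounded in terms of $n$. They also proved a gap of $\tilde\Omega(\sqrt n)$ for pointer jumping with exponentially long records. Section 7 is a short-record version of their problem.

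Kasiviswanathan et al. [KLNRS11] related sequential protocols to statistical queries [Kea98]. Lower bounds for particular problems under full interaction appear in [DR19, JMNR19]. They build on the subadditivity of Hellinger distance in communication protocols [Jay09, BGMNW16], which Dagan and Shamir [DS18] used for families of uncorrelated distributions. Lemma 5.1 is a variant of that inequality. Learning a distribution by multiplicative weights from queries that expose its errors is the method of [HR10] and of Feldman's characterization of statistical query complexity [Fel17]. We use the update rule of [CMS07].

Theorem 1.2 is analogous to Braverman's exponential compression [Bra15]. Section 6 takes smoothing and piecewise rejection sampling from Barak et al. [BBCR10], silences overly informative users as in [BM21], and generates coins in the manner of Bernoulli factories [KO94].

### 1.3 Organization

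Section 2 fixes the model. Section 3 gives the exponential simulation, and Section 4 the separation that matches it. Section 5 gives the simulation that is linear in $d$ and its consequences for learning. Sections 6 and 7 prove the two halves of Theorem 1.4.

## 2 Preliminaries

### 2.1 Local Differential Privacy

Records lie in a set $\mathcal X$ with $|\mathcal X|\le2^d$, and users draw them independently from an unknown distribution $P$. For a function $g$ on $\mathcal X$ we write $g(P)=\mathbb E_{x\sim P}\,g(x)$.

Once its public coins are fixed, a *protocol* is a finite tree. Each internal node names a speaker, who selects a child at random according to their record. Each leaf, or *transcript*, carries an output. None of our bounds depends on the size of the tree. The protocol is *$\varepsilon$-private* if changing one record changes the probability of each transcript by a factor of at most $e^\varepsilon$. It is *sequential* if nobody speaks twice, and *noninteractive* if moreover the questions do not depend on earlier answers.

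A *problem* specifies a set of distributions and the acceptable outputs for each. We write $\mathrm{SC}^{\varepsilon,\mathrm S}$ and $\mathrm{SC}^{\varepsilon,\mathrm F}$ for the number of users that sequential and fully interactive $\varepsilon$-private protocols need in order to succeed with probability $2/3$.

Let $\Pi_P$ be the law of the transcript of a protocol $\mathcal A$. Another protocol *simulates $\mathcal A$ with error $\eta$* if, for every $P$, its output is within total variation distance $\eta$ of $\Pi_P$. Our simulators first draw the public coins of $\mathcal A$, so we treat those coins as fixed. In all simulation theorems, $\mathcal A$ is $\varepsilon$-private with $n\ge\varepsilon^{-2}$ users, $0<\eta\le1/2$, and
$$m=\varepsilon^2n .$$

In *randomized response* to $g:\mathcal X\to[-1,1]$, a user holding $x$ sends a sign with mean $\kappa g(x)$, where $\kappa=\tanh(\varepsilon/2)\ge\varepsilon/3$. This is $\varepsilon$-private. Rescaling and Hoeffding's inequality give the following.

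**Claim 2.1.** *If $g$ takes values in an interval of length $2B$, then randomized response by $\lceil18B^2\ln(2/\delta)/(\varepsilon\zeta)^2\rceil$ new users yields an unbiased estimate of $g(P)$ whose error is at most $\zeta$ with probability at least $1-\delta$.*

Each user in our simulators performs one randomized response, so the simulators are $\varepsilon$-private.

### 2.2 Likelihood Ratios

Grouping messages by speaker, we can write the probability of reaching node $v$ on records $x_1,\dots,x_n$ as $\prod_ir_i(v,x_i)$. Discard the unreachable nodes. Given a reference distribution $Q$, define
$$\rho_i(v,x)=\frac{r_i(v,x)}{r_i(v,Q)} .$$
Only the speaker's ratio changes along an edge.

**Lemma 2.2.**

1. *$\rho_i(v,Q)=1$ and $e^{-\varepsilon}\le\rho_i(v,x)\le e^\varepsilon$. In particular $|\rho_i(v,x)-1|\le2\varepsilon$.*
2. *$\Pi_P(v)/\Pi_Q(v)=\prod_i\rho_i(v,P)$.*
3. *For every nonempty set $S$ of users, $\prod_{i\in S}\rho_i(v,P)$ is a martingale with mean $1$ along a path drawn from $\Pi_Q$. Consequently $\mathbb E_{\pi\sim\Pi_Q}\prod_{i\in S}(\rho_i(\pi,P)-1)=0$.*

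*Proof.* Privacy gives $r_i(v,x)\le e^\varepsilon r_i(v,x')$, which implies part 1. Independence of the records gives part 2. The first product in part 3 is the likelihood ratio of the run in which users in $S$ draw from $P$ and the others from $Q$, so it is a martingale. Expanding the second product gives the last identity. ∎

### 2.3 Two-party Setting

Following [JMR19], a problem for two players with inputs $x$ and $y$ becomes a local problem when $P$ is uniform on $\{x,y\}$. A two-party protocol has *public output* if its output is determined by its messages and public coins.

The next lemma is the reduction of [JMR19], which relies on [BM15]. Because we need the output to be public, we include a direct proof. It uses Poisson sampling in the style of [LE18].

**Lemma 2.3.** *The output of a sequential $\varepsilon$-private protocol with $n$ users, on $P$ uniform over $\{x,y\}$, can be sampled exactly by a two-party protocol with public output and $O(1+\varepsilon^2n)$ bits of expected communication.*

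*Proof.* Assign each user to Alice or Bob by a public coin. It suffices to sample each block of $\lceil\varepsilon^{-2}\rceil$ messages, given the earlier blocks, with $O(1)$ expected bits.

Let $\nu$ be the law of the block when all its speakers hold one fixed record. The true law is $\nu(\pi)L_A(\pi)L_B(\pi)$, where $L_A$ is the product of the likelihood ratios of Alice's messages and $L_B$ is the product for Bob's. Each player knows their own function. Under $\nu$, each ratio lies in $[e^{-\varepsilon},e^\varepsilon]$ and has conditional mean $1$, so its conditional fourth moment is $1+O(\varepsilon^2)$. Hence $\mathbb E_\nu L_A^4$ and $\mathbb E_\nu L_B^4$ are $O(1)$.

Publicly draw a Poisson process of points $(\pi,s,t)$, with $s,t>0$ and intensity $\nu\otimes ds\,dt$. Number the points in increasing order of $\max(s,t)$. Call a point *good* if $s<L_A(\pi)$ and $t<L_B(\pi)$. The number of good points is Poisson with mean $1$, and their first coordinates are independent draws from the true law.

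Alice announces in unary the largest index of a point with $\max(s,t)<L_A(\pi)$, or $0$ if there is none. Bob does the same with $L_B$. By the Mecke formula, the sum of all of Alice's qualifying indices has expectation
$$\mathbb E_\nu\int_0^{L_A}(1+h^2)\,2h\,dh=O(1),$$
and likewise for Bob. No good point lies beyond the larger announced index. For every point up to that index, each player reports whether their condition for goodness holds.

The good points are now public. The players select one uniformly with public coins, or start again if there is none. Each attempt succeeds with probability $1-1/e$, so the expected cost is $O(1)$. ∎

## 3 First Simulation: An Exponential Ceiling

We will draw transcripts from $\Pi_Q$ and reweight them. The weight in Lemma 2.2 is a product of $n$ unknown means. Estimating each factor separately would give the wrong dependence on $\varepsilon$, so we turn the product into a function of one mean.

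**Lemma 3.1.** *Let $\omega=2e^{\mathrm i\theta}$, where $\theta$ has density $(1+\cos\theta)/2\pi$ on $[0,2\pi]$. For independent copies $\omega_1,\dots,\omega_n$ and all reals $\mu_1,\dots,\mu_n$,*
$$\mathbb E\exp\Big(\sum_i\omega_i\mu_i\Big)=\prod_i(1+\mu_i).$$

*Proof.* We have $\mathbb E\omega=1$ and $\mathbb E\omega^k=0$ for $k\ge2$, so $\mathbb Ee^{\omega\mu}=1+\mu$. ∎

**Theorem 3.2.** *$\mathcal A$ has a noninteractive $\varepsilon$-private simulation with error $\eta$ and $(2^m/\eta)^{O(1)}/\varepsilon^2$ users.*

*Proof.* It suffices to achieve error $O(\eta)$. Fix any $Q$ and let $L(\pi)=\Pi_P(\pi)/\Pi_Q(\pi)$. For $\pi\sim\Pi_Q$ and independent $\omega_1,\dots,\omega_n$, put
$$Z(x)=\sum_i\omega_i\big(\rho_i(\pi,x)-1\big).$$
Lemma 3.1 gives $\mathbb E[e^{Z(P)}\mid\pi]=L(\pi)$.

We need two moment bounds. By Lemma 2.2(3) the cross terms in $\mathbb E|Z(x)|^2$ vanish, so $\mathbb E|Z(x)|^2\le16m$ for every $x$. Next let $\mu_i=\rho_i(\pi,P)-1$. Since $|\mu_i|\le2\varepsilon$, Taylor's theorem gives $\mathbb E_\omega|e^{\omega\mu_i}|^2\le1+2\mu_i+C\varepsilon^2$ for an absolute constant $C$. By Lemma 2.2(3) again,
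$$\mathbb EL^2\le\mathbb E|e^{Z(P)}|^2\le\mathbb E\prod_i(1+C\varepsilon^2+2\mu_i)=(1+C\varepsilon^2)^n\le H,\qquad H=e^{Cm}.$$

Set
$$K=\lceil H/\eta^2\rceil,\qquad U=K\sqrt{H/\eta},\qquad\zeta=\eta/U,\qquad B=16mK^2/(\eta\zeta).$$
The simulator publicly draws $\pi_1,\dots,\pi_K$ from $\Pi_Q$. For each $\pi_k$ it draws $K$ independent vectors $(\omega_i)$, which define functions $Z_{k1},\dots,Z_{kK}$. By Claim 2.1 it estimates the real and imaginary parts of the mean of each truncation $Z_{kl}\mathbf 1[|Z_{kl}|\le B]$ to within $\zeta$, with total failure probability $\eta$. These questions are nonadaptive and use the stated number of users. From the estimates $\hat Z_{kl}$ it computes
$$\hat L_k=\max\Big(0,\ \mathrm{Re}\,\frac1K\sum_le^{\hat Z_{kl}}\Big).$$
It outputs $\pi_k$ with probability proportional to $\hat L_k$, choosing arbitrarily if all the weights vanish.

Truncation changes each mean by at most $16m/B$ in expectation. By Markov's inequality, outside an event of probability $3\eta$ all pairs $k,l$ satisfy $|e^{Z_{kl}(P)}|\le U$ and $|\hat Z_{kl}-Z_{kl}(P)|\le3\zeta$. In that case, writing $L_k=L(\pi_k)$,
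$$|\hat L_k-L_k|\le O(\eta)+\Big|\frac1K\sum_le^{Z_{kl}(P)}-L_k\Big| .$$
The last term has expectation at most $\sqrt{H/K}\le\eta$. So does $D=|1-\frac1K\sum_kL_k|$.

Fix a set $E$ of transcripts. The quantity $\frac1K\sum_kL_k\mathbf 1[\pi_k\in E]$ has mean $\Pi_P(E)$. The conditional probability that the output lies in $E$ differs from it by at most $D+\frac2K\sum_k|\hat L_k-L_k|$, and also by at most $2+D$. We use the second bound on the exceptional event and the first elsewhere. The expected difference is $O(\eta)$. ∎

## 4 Separating Sequential and Full Interactivity with Short Records

We now show that the exponential in Theorem 3.2 is attained with nearly the shortest possible records.

### 4.1 The Adjacent Layers Problem $\mathcal{AL}$

We make two changes to the hidden layers problem. The two layers become adjacent, and their labels come from a small pseudorandom family.

Let $d$ be sufficiently large and set
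$$c=\lfloor d/20\rfloor,\qquad N=2^c,\qquad\Sigma=\mathbb Z_{d^2},\qquad p=1/d^2 .$$
A *leaf* is a string in $\Sigma^{2N^2}$, and a *prefix* is any shorter string. A *labeling* maps prefixes to $\Sigma$. A *test* is a condition on a labeling $f$ of the form
$$\sum_{j=1}^N\theta_j\,\mathbf 1[f(w_j)=\sigma_j]>t,$$
for prefixes $w_j$, symbols $\sigma_j$, and reals $\theta_j,t$.

**Lemma 4.1.** *There is a multiset $\mathcal F$ of $d^2N^{10}$ labelings with the following properties. For uniform $f\in\mathcal F$, each value $f(w)$ is uniform. The probability that $f$ passes any given test exceeds the probability for a completely random labeling by at most $N^{-3}$.*

*Proof.* Draw $N^{10}$ independent random labelings, and include each with all $d^2$ of its shifts by a constant. The first property follows.

There are at most $2^{(N+1)^2}$ threshold functions of $N$ bits [Cho61], and at most $|\Sigma|^{2N^2}$ prefixes. Hence there are $\exp(O(N^3\log d))$ distinct tests. For a fixed test, apply Hoeffding's inequality to the fraction of each draw's shifts that pass. The second property fails for this test with probability at most $e^{-2N^4}$, and a union bound finishes the proof. ∎

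Fix such an $\mathcal F$. A record is a pair in $[2N^2]\times\mathcal F$, so $\log_2|\mathcal X|=1+12c+2\log_2d\le d$. In $\mathcal{AL}(d)$, Alice holds $(a,f)$ and Bob holds $(a+1,g)$, where $a$ is odd. The goal is to output a leaf $z$ with
$$z_a=f(z_{<a})\qquad\text{and}\qquad z_{a+1}=g(z_{\le a}).$$

### 4.2 Sequential Lower Bound for $\mathcal{AL}$

Both players know $a$, so they can agree on a valid leaf with $O(\log d)$ bits. An observer does not know $a$, and a $c$-bit protocol can name only $N$ leaves to an observer. So short a list is unlikely to branch at the hidden layers. The players are then left searching the list for a common element of two independent sparse sets.

**Lemma 4.2.** *Let $a$ be a uniform odd layer, and let $f,g\in\mathcal F$ be independent and uniform. A protocol with public output and at most $c$ bits of communication solves $\mathcal{AL}(d)$ with probability at most $1/d$.*

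*Proof.* Fix the coins. The protocol then has at most $N$ transcripts, and so at most $N$ outputs. Call a position *branching* if two of these outputs first differ there. Fewer than $N$ positions are branching, and there are $N^2$ disjoint pairs $\{a,a+1\}$. Thus, except with probability $1/N$, neither $a$ nor $a+1$ is branching. Fix such an $a$.

Let $W$ be the set of prefixes $z_{<a}$ of the outputs. All outputs with prefix $w$ share their next two symbols, say $\sigma_w$ and $\sigma'_w$. Define
$$A_w=\mathbf 1[f(w)=\sigma_w],\qquad B_w=\mathbf 1[g(w\sigma_w)=\sigma'_w].$$
For a transcript $\pi$, let $\alpha_w=\mathbb E[A_w\mid\pi]-p$ and $\beta_w=\mathbb E[B_w\mid\pi]-p$.

Each transcript corresponds to a rectangle of pairs $(f,g)$, so $f$ and $g$ remain independent given $\pi$. This has two consequences. First, if the output of $\pi$ has prefix $w$, it is correct with probability $(\alpha_w+p)(\beta_w+p)\le\alpha_w\beta_w+2p$. Second, for each fixed $w$,
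$$\mathbb E_\pi\,\alpha_w\beta_w=\mathbb E(A_w-p)(B_w-p)=0 .$$
The positive and negative parts of $\alpha_w\beta_w$ therefore have equal means, and
$$\Pr[\text{success}]\le2p+\sum_w\mathbb E(\alpha_w\beta_w)_+=2p+\sum_w\mathbb E(\alpha_w\beta_w)_- .$$
If $\alpha_w\beta_w<0$, one factor lies in $[-p,0)$. Hence $(\alpha_w\beta_w)_-\le\phi(\alpha_w)+\phi(\beta_w)$, where $\phi(t)=|t|\min(|t|,p)$.

It remains to bound $\Phi=\sum_w\phi(\alpha_w)$. Fix a transcript, let $R\subseteq\mathcal F$ be Alice's side of its rectangle, and suppose that $R$ has density at least $N^{-2}$. Put
$$\theta_w=\frac{\operatorname{sgn}(\alpha_w)\min(|\alpha_w|,p)}{2p},\qquad X(f)=\sum_w\theta_w(A_w-p)-p\sum_w\theta_w^2 .$$
Then $X\le N/2$ and
$$\mathbb E[X\mid f\in R]\ge\frac\Phi{2p}-\frac\Phi{4p}=\frac\Phi{4p}.$$

For a completely random labeling, the $A_w$ are independent with mean $p$. Since $e^\theta-1-\theta\le\theta^2$ for $|\theta|\le1$, we get $\mathbb Ee^X\le1$, and so $\Pr[X>3\ln N]\le N^{-3}$. This event is a test. Its probability is therefore at most $2N^{-3}$ in $\mathcal F$, and at most $2/N$ in $R$. It follows that $\mathbb E[X\mid f\in R]\le3\ln N+1$, whence $\Phi\le p(9c+4)$.

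The transcripts for which $R$ has density below $N^{-2}$ have total probability at most $1/N$, and $\Phi\le Np$ always. Thus $\mathbb E\Phi\le p(9c+5)$. The same bound holds for Bob, because the prefixes $w\sigma_w$ are distinct. The overall success probability is at most $1/N+p(18c+12)$, which is at most $1/d$ for large $d$. ∎

**Corollary 4.3.** *A sequential $\varepsilon$-private protocol with $n$ users succeeds on some instance of $\mathcal{AL}(d)$ with probability only $O((1+\varepsilon^2n)/d)$.*

*Proof.* Apply Lemma 2.3 and stop the resulting protocol after $c$ bits. By Markov's inequality this loses $O((1+\varepsilon^2n)/c)$ in success probability. Now apply Lemma 4.2. ∎

### 4.3 Fully Interactive Upper Bound for $\mathcal{AL}$

We use the voting protocol of [JMNR19, JMR19], stated in a form that also covers Section 7. Suppose that each record specifies a layer $j$ and a label in $\Sigma$ for every string of length $j-1$. The protocol builds $z$ one symbol at a time. For each layer $j$ and each $\sigma\in\Sigma$, it asks every user whether their layer is $j$ and their label for $z_{<j}$ is $\sigma$. Users answer by randomized response with parameter $\varepsilon/2$, and $z_j$ is the symbol with the most votes.

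**Lemma 4.4.** *This protocol is $\varepsilon$-private. Suppose that the layer of a random record is uniform on a set of $s$ layers. With $O(s^2\log(s|\Sigma|)/\varepsilon^2)$ users, the following holds with probability at least $2/3$: at each of these layers $j$ whose holders agree on the label of $z_{<j}$, the protocol chooses that label.*

*Proof.* Along any transcript, a record's true answer is "yes" exactly once. Two records thus differ on at most two questions, which proves privacy.

With probability at least $5/6$, each of the $s$ layers has at least $n/2s$ holders. Fix such records. When the holders of a layer agree, the mean response for their label exceeds that for any other symbol by $\Omega(\varepsilon/s)$. Apply Hoeffding's inequality and a union bound over the $s|\Sigma|$ relevant votes. ∎

**Theorem 4.5.** *$\mathrm{SC}^{\varepsilon,\mathrm F}(\mathcal{AL}(d))=\Theta(\log d/\varepsilon^2)$ and $\mathrm{SC}^{\varepsilon,\mathrm S}(\mathcal{AL}(d))=\Theta(d/\varepsilon^2)$.*

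*Proof.* Corollary 4.3 gives the sequential lower bound. Combined with Theorem 3.2 at $\eta=1/6$, it also gives the fully interactive lower bound. Lemma 4.4 with $s=2$ gives the fully interactive upper bound.

For the sequential upper bound we estimate frequencies as in [BS15]. User $i$ sends a randomized response $Y_i$ to an independent public random function $h_i:\mathcal X\to\{\pm1\}$. Then $Y_ih_i(x)/\kappa$ has mean $P(x)$. By Hoeffding's inequality, $O(d/\varepsilon^2)$ users determine every $P(x)$ to within $1/5$. This identifies both records, and hence a valid leaf. ∎

## 5 Second Simulation: Linear in the Record Length

### 5.1 The Simulation

If $\Pi_P$ and $\Pi_Q$ are far apart, then some single user's likelihood ratio distinguishes $P$ from $Q$. We use this to improve a public guess $Q$ until $\Pi_Q$ is accurate. Define
$$\Delta(P,Q)=\sum_i\mathbb E_{\pi\sim\Pi_Q}\big(\rho_i(\pi,P)-1\big)^2 .$$

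**Lemma 5.1.** *$\mathrm{TV}(\Pi_P,\Pi_Q)\le9\sqrt{\Delta(P,Q)}$.*

*Proof.* Follow a path drawn from $\Pi_Q$, and let $L(v)=\prod_i\rho_i(v,P)$. Let $\tau$ be the first node with $|L-1|>1/2$, or the leaf if there is none. Before $\tau$, a message from user $i$ changes $L$ by at most $3e/2$ times the change in $\rho_i(\cdot,P)$. Martingale increments are orthogonal, so
$$\mathbb E(L(\tau)-1)^2\le(3e/2)^2\Delta(P,Q).$$
On every path, the leaf $\pi$ satisfies $(1-L(\pi))_+\le2|L(\tau)-1|$. Therefore $\mathrm{TV}(\Pi_P,\Pi_Q)=\mathbb E(1-L(\pi))_+\le3e\sqrt{\Delta(P,Q)}$. ∎

**Theorem 5.2.** *$\mathcal A$ has a sequential $\varepsilon$-private simulation with error $\eta$ and $T=O(\varepsilon^2n^2d/\eta^4)$ users.*

*Proof.* Let $Q_1$ be uniform and $\lambda=\sqrt{d/T}\le1/2$. In round $t=1,\dots,T$, the simulator does the following.

1. It publicly draws a uniform $i\in[n]$ and a transcript $\pi\sim\Pi_{Q_t}$. It sets $g_t(x)=(\rho_i(\pi,x)-1)/2\varepsilon$, with $Q_t$ as the reference distribution.
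2. It obtains a randomized response $Y_t$ to $g_t$ from a new user.
3. It sets $Q_{t+1}(x)=Q_t(x)(1+\lambda Y_tg_t(x))$.

Because $|g_t|\le1$ and $g_t(Q_t)=0$, each $Q_{t+1}$ is a distribution. At the end, the simulator picks a uniform $t\in[T]$ and outputs a fresh sample from $\Pi_{Q_t}$.

Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$,
$$\mathrm{KL}(P\|Q_t)-\mathrm{KL}(P\|Q_{t+1})\ge\lambda Y_tg_t(P)-\lambda^2 .$$
Moreover,
$$\mathbb E[Y_tg_t(P)\mid Q_t]=\kappa\,\mathbb E[g_t(P)^2\mid Q_t]=\frac{\kappa\,\Delta(P,Q_t)}{4\varepsilon^2n}.$$
Summing over $t$ and using $\mathrm{KL}(P\|Q_1)\le d$ gives
$$\frac1T\sum_t\mathbb E\,\Delta(P,Q_t)\le\frac{4\varepsilon^2n}\kappa\Big(\frac d{\lambda T}+\lambda\Big)\le24\,\varepsilon n\sqrt{d/T}.$$
For a suitable $T=O(\varepsilon^2n^2d/\eta^4)$, this is at most $(\eta/9)^2$. Lemma 5.1 and Jensen's inequality complete the proof. ∎

### 5.2 Consequences for Learning

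A *statistical query* of tolerance $\zeta$ takes a function $g:\mathcal X\to[-1,1]$ and returns $g(P)$ to within $\zeta$.

**Corollary 5.3.** *$\mathcal A$ can be simulated with error $2\eta$ by $T=O(\varepsilon^2n^2d/\eta^4)$ statistical queries of tolerance $\eta/T$. Hence, for fixed $\varepsilon$, a concept class is learnable with full interaction from $\mathrm{poly}(d)$ users if and only if it is learnable from $\mathrm{poly}(d)$ statistical queries of tolerance $1/\mathrm{poly}(d)$.*

*Proof.* Generate each $Y_t$ from the answer to the query $g_t$. This changes its conditional law by at most $\eta/T$. The converse follows from Claim 2.1. ∎

**Corollary 5.4.** *Let $k\ge3$. A fully interactive $\varepsilon$-private protocol that learns parities over the uniform distribution on $\{\pm1\}^k$, to error $1/4$ with probability $2/3$, has $\Omega(2^k/\varepsilon^2)$ users.*

*Proof.* Let $P_S$ be the law of $(x,\chi_S(x))$, and let $Q$ be uniform on pairs $(x,y)$. The density of $P_S$ with respect to $Q$ is $1+y\chi_S(x)$. Thus the numbers $\rho_i(\pi,P_S)-1$ are distinct Fourier coefficients of $\rho_i(\pi,\cdot)-1$, and their squares sum to at most $4\varepsilon^2$. For uniform $S$, Lemma 5.1 gives
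$$\mathbb E_S\,\mathrm{TV}(\Pi_{P_S},\Pi_Q)\le18\varepsilon\sqrt{n2^{-k}} .$$
Under $\Pi_Q$ the hypothesis is independent of $S$, and by Parseval's identity it is within error $1/4$ of at most four parities. Hence $2/3\le4\cdot2^{-k}+18\varepsilon\sqrt{n2^{-k}}$. ∎

## 6 Third Simulation: The Exponent 3/2

**Theorem 6.1.** *$\mathcal A$ has a sequential $\varepsilon$-private simulation with error $\eta$ and $\varepsilon n^{3/2}(d+\log(n/\eta))^{O(1)}$ users.*

The previous simulator waits until $Q$ predicts an entire transcript. This one uses $Q$ to propose a continuation and keeps only the part before the error of $Q$ becomes noticeable. It corrects that part by rejection sampling and then learns from the error. Different updates use disjoint parts of one transcript, so privacy bounds their total size. As a result there are only about $\sqrt m$ updates, each costing about $n$ users.

Let $\Lambda=\lceil C_0(d+\log(n/\eta))\rceil$ for a large constant $C_0$, and put
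$$\zeta=\Lambda^{-4},\qquad M=m\Lambda .$$
Call a quantity *negligible* if it is $e^{-\Omega(\Lambda^2)}$. No implicit constant below depends on $C_0$. A sum of $2^{O(\Lambda)}$ negligible terms is therefore at most $\eta/2$ when $C_0$ is large.

### 6.1 A Normal Form

**Lemma 6.2.** *Up to error $\eta/2$, the transcript of $\mathcal A$ is a function of the transcript of a protocol of the following form. Every message is a sign, and each internal node $v$ carries a function $\beta_v:\mathcal X\to\mathbb R$. Each user $i$ has a weight $w_i(v,x)$, equal to $1$ at the root, such that:*

1. *The speaker $i$ at $v$ sends $s$ with probability $w_i(vs,x)/2w_i(v,x)$, where $w_i(vs,x)=w_i(v,x)+s\beta_v(x)$. The other weights do not change.*
2. *$e^{-\varepsilon}\le w_i(v,x)\le e^\varepsilon$ and $|\beta_v(x)|\le\varepsilon\zeta$.*
3. *$\sum_v\beta_v(x)^2\le M$ along every path, for every $x$.*

*Proof.* Spell out each message in binary, and take as weights the ratios $\rho_i$ for some fixed reference distribution. Consider a bit that equals $1$ with reference probability $t_0$. The speaker's weight before the bit is $w=(1-t_0)w^0+t_0w^1$, where $w^0$ and $w^1$ are the two possible weights after it.

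Replace the bit by the walk $t\mapsto t+s\min(\zeta/4,\,t,\,1-t)$, started at $t_0$ and stopped at $0$ or $1$. Give position $t$ the weight $(1-t)w^0+tw^1$, and draw the signs by rule 1. A walk of length $\ell$ that ends at $b$ then has probability $2^{-\ell}w^b(x)/w(x)$. With fair signs the walk stops almost surely, and it stops at $1$ with probability $t_0$. A user holding $x$ therefore reaches $1$ with probability $t_0w^1(x)/w(x)$, as in $\mathcal A$. Cut the tree at a depth that is exceeded with probability at most $\eta/4$ on every input. Properties 1 and 2 now hold.

Let $S_i(x)$ be the running sum of $\beta_v(x)^2$ over the nodes where user $i$ speaks. If user $i$ sends fair signs, then $w_i(\cdot,x)$ is a martingale confined to an interval of length $4\varepsilon$. From any node, the expected further growth of $S_i(x)$ is then at most $16\varepsilon^2$. Each step adds at most $\varepsilon^2$, so repeated use of Markov's inequality gives $\Pr[S_i(x)>33k\varepsilon^2]\le2^{-k}$. If user $i$ holds $x$ instead, this probability grows by a factor of at most $e$.

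Set $\beta_v(x)=0$ at the nodes of user $i$, starting from the first one at which $S_i(x)$ would exceed $\varepsilon^2\Lambda$. This ensures property 3 and preserves the other two. It alters a run with probability at most $en2^{-\lfloor\Lambda/33\rfloor}\le\eta/4$. ∎

We simulate the protocol in normal form. For a guess $Q$ we now have $\rho_i(v,x)=w_i(v,x)/w_i(v,Q)\le e^2$, and parts 2 and 3 of Lemma 2.2 still hold. At a node $v$ with speaker $i$, define
$$\gamma_v(x)=\beta_v(x)-\rho_i(v,x)\beta_v(Q).$$
Direct calculation gives
$$\gamma_v(Q)=0,\qquad\rho_i(vs,x)-\rho_i(v,x)=\frac{s\,\gamma_v(x)}{w_i(vs,Q)} .\tag{1}$$
By the triangle inequality,
$$|\gamma_v(x)|\le9\zeta,\qquad\sum_v\gamma_v(x)^2\le81M\quad\text{along every path}.\tag{2}$$
Eliminating $\beta_v(Q)$ gives $\gamma_v(x)=\beta_v(x)-\frac{w_i(v,x)}{w_i(v,P)}\big(\beta_v(P)-\gamma_v(P)\big)$. Hence, for an absolute constant $C$,
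$$\mathbb E_{x\sim P}\,\gamma_v(x)^2\le C\big(\mathbb E_{x\sim P}\,\beta_v(x)^2+\gamma_v(P)^2\big).\tag{3}$$

### 6.2 The Simulator

The simulator maintains a node $u$, initially the root, and a guess $Q$, initially uniform. It runs *trials* until $u$ is a leaf. Each trial has three steps.

**Step 1: propose and cut.** Publicly draw a path from $u$ to a leaf according to $\Pi_Q$. We use $[u,v)$ to denote the nodes of this path from $u$ up to but excluding $v$. For $0\le k\le2^\Lambda$, let $v_k$ be the first node with
$$\sum_{y\in[u,v_k)}\max_x\gamma_y(x)^2\ge k\zeta,$$
or the leaf if there is none. By (2), the sum over the whole path is at most $81\cdot2^dM<2^\Lambda\zeta$, so $v_{2^\Lambda}$ is the leaf.

We measure the error of $Q$ up to $v_k$ by
$$V_k=\sum_{y\in[u,v_k)}\gamma_y(P)^2 .$$
Then $V_0=0$ and $0\le V_k-V_{k-1}\le\zeta+81\zeta^2\le2\zeta$.

A *probe* at $k$ draws $\Lambda^{10}$ functions $g=\sum_{y\in[u,v_k)}\pm\gamma_y$, with independent fair signs, and estimates each $g(P)$. Except with negligible probability:

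- (a) each $g$ satisfies $g(x)^2\le\Lambda^2\sum_{y\in[u,v_k)}\gamma_y(x)^2$ for all $x$;
- (b) the average of the values $g(P)^2$ lies in $[(1-\zeta)V_k,(1+\zeta)V_k]$;
- (c) each estimate has error at most $\zeta$.

Here (a) follows from Hoeffding's inequality, (b) from Bernstein's inequality for squares of subgaussian variables, and (c) from Claim 2.1 with $B=9\Lambda\sqrt M$. The simulator aborts if (a) fails. Let $\hat V_k$ be the average of the squared estimates. By (b) and (c), $|\hat V_k^{1/2}-V_k^{1/2}|\le\zeta V_k^{1/2}+\zeta$, and so
$$\min(V_k,\hat V_k)\le1/100\quad\Longrightarrow\quad|V_k-\hat V_k|\le\zeta .\tag{4}$$
In the analysis, we imagine an independent probe at every $k$, each conditioned on (a)–(c). This changes the trial negligibly, and the law of the probe at $k$ still depends on the path only up to $v_k$.

The cut must not depend on the part of the path beyond it, since that would bias the sample. Yet we can afford only a few probes. Thresholds that rise with the depth of a binary search meet both requirements. For $0<k<2^\Lambda$, let $\ell(k)=\Lambda-j$, where $2^j$ is the largest power of two dividing $k$. Say that $k$ *fires* if $\hat V_k>2\ell(k)\zeta$, and let $2^\Lambda$ always fire. Let $\tau$ be the first index that fires, and set $v=v_\tau$. By construction, $v$ is a randomized stopping time of the path.

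**Lemma 6.3.** *Binary search finds $\tau$ with $\Lambda$ probes, and $V_\tau\le\Lambda^{-2}$. If $v$ is not a leaf, the probe at $\tau$ yields a function $g$ that satisfies (a), $g(Q)=0$, and $g(P)\ge\Lambda^{-2}$.*

*Proof.* Maintain a dyadic interval $(k_0,k_1]$ such that $k_1$ fires and no index up to $k_0$ does. Probe its midpoint $k$. If $k$ fires, keep the left half. Otherwise $V_k\le(2\ell(k)+1)\zeta$ by (4). Every $k'\in(k_0,k)$ has $V_{k'}\le V_k$ and $\ell(k')\ge\ell(k)+1$, so (4) shows that $k'$ does not fire. We may thus keep the right half.

Since $\tau-1$ is zero or does not fire, $V_\tau\le(2\Lambda+3)\zeta\le\Lambda^{-2}$. If $v$ is not a leaf, then $\tau$ was probed and $\hat V_\tau>2\zeta$. One of its estimates exceeds $\sqrt{2\zeta}$ in absolute value. The corresponding function, negated if necessary, has $g(P)\ge\sqrt{2\zeta}-\zeta\ge\Lambda^{-2}$. Finally, $g(Q)=0$ by (1). ∎

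**Step 2: accept or reject.** We want to accept $v$ with probability $L(v)/2$, where
$$L(v)=\frac{\Pi_P(v\mid u)}{\Pi_Q(v\mid u)}=\prod_i\frac{\rho_i(v,P)}{\rho_i(u,P)} .$$

We will use coins whose biases depend on $P$. If $h(P)\in[0.01,0.99]$, we can toss a coin of bias $h(P)$ as follows. Estimate $h(P)$ to within $0.01$ by Claim 2.1 with negligible $\delta$, clip the estimate to $[0,1]$, and use it as the bias. The estimate is unbiased before clipping, so the coin's bias is off by $O(\delta(1+B/\varepsilon))$. This is negligible in every use below, and we treat these coins as exact.

For each user index $i$, toss coins of bias $\frac{20}{19}(1-w_i(u,P)/4)\in[0.3,0.96]$ until the first tail. If there are $H_i$ heads, set $G_i=\frac14\sum_{j=0}^{H_i}(19/20)^j$. Then $0<G_i\le5$ and
$$\mathbb EG_i=\frac14\sum_{j\ge0}\Big(1-\frac{w_i(u,P)}4\Big)^j=\frac1{w_i(u,P)} .$$
Draw $\omega_i$ as in Lemma 3.1, put $\xi_i=\omega_iG_iw_i(u,Q)$, and define
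$$Z(x)=\sum_i\xi_i\big(\rho_i(v,x)-\rho_i(u,x)\big).$$
The $\xi_i$ are independent of one another and of Step 1, and $|\xi_i|\le28$. Averaging over the $\omega_i$ and then over the $G_i$ gives
$$\mathbb E\big[e^{Z(P)}\mid\text{Step 1}\big]=\prod_i\Big(1+\frac{\rho_i(v,P)-\rho_i(u,P)}{\rho_i(u,P)}\Big)=L(v).\tag{5}$$

Let $\mathcal G$ be the event that $|Z(P)|\le1/20$ and $\max_x|Z(x)|\le\Lambda\sqrt M$. The simulator rejects if the second condition fails, and otherwise proceeds as though $\mathcal G$ holds.

On $\mathcal G$, two coins produce signs $s_1,s_2$ with means $10\,\mathrm{Re}\,Z(P)$ and $10\,\mathrm{Im}\,Z(P)$. Then $\hat Z=(s_1+\mathrm is_2)/10$ has mean $Z(P)$ and modulus below $0.15$. Draw $K\ge1$ with $\Pr[K=j]=1/((e-1)j!)$, generate $K$ independent copies of $\hat Z$, and accept with probability
$$\tfrac12\,\mathrm{Re}\big(1+(e-1)\hat Z_1\cdots\hat Z_K\big)\in[1/3,2/3].$$
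On $\mathcal G$, the acceptance probability given Step 1 and the $\xi_i$ is thus $\frac12\mathrm{Re}\,e^{Z(P)}$.

**Step 3: update.** After a rejection, nothing changes. After an acceptance, set $u\leftarrow v$ and discard the rest of the path. If $v$ is not a leaf, take $g$ from Lemma 6.3 and set
$$Q(x)\leftarrow Q(x)(1+\lambda g(x)),\qquad\lambda=\Lambda^{-5}M^{-1/2}.$$
This is a distribution because $g(Q)=0$ and $|\lambda g|\le1/2$.

### 6.3 Proof of Theorem 6.1

*Accuracy.* Condition on the $\xi_i$. By (1), the real and imaginary parts of $Z(P)$ are stopped martingales along the proposed path. Their increments at a node $y$ are bounded by $80|\gamma_y(P)|$, a quantity determined before the message at $y$. By Lemma 6.3, the squares of these bounds sum to $O(\Lambda^{-2})$. The Azuma–Hoeffding argument shows that both parts are subgaussian with variance proxy $O(\Lambda^{-2})$. By (2), the same holds for each $Z(x)$ with proxy $O(M)$.

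Hence $\Pr[\mathcal G^c]$ is negligible and $\mathbb E|e^{Z(P)}|^2=O(1)$. By Cauchy–Schwarz, the quantity
$$\mathbb E\big[(1+|e^{Z(P)}|)\mathbf 1_{\mathcal G^c}\big]$$
is negligible. By (5), it bounds the expected difference between $L(v)/2$ and the acceptance probability given Step 1.

The next state depends only on the path up to $v$ and the probes up to $\tau$. Because $v$ is a stopping time, reweighting their law by $L(v)$ gives exactly the law they would have if the path were drawn from $\Pi_P$. Up to negligible error, a trial is therefore the following *ideal trial*. With probability $1/2$ it does nothing. Otherwise it follows $\Pi_P$ from $u$ until the stopping time and then updates $Q$.

A sequence of ideal trials is a single run of $\Pi_P$ with pauses. Its final leaf has law $\Pi_P$.

*Number of trials.* Consider an ideal update on the segment $[u,v)$, and let $W=\mathbb E_{x\sim P}\sum_{y\in[u,v)}\beta_y(x)^2$. By (a), (3), and Lemma 6.3, the update lowers $\mathrm{KL}(P\|Q)$ by at least
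$$\lambda g(P)-\lambda^2\,\mathbb E_{x\sim P}\,g(x)^2\ \ge\ \lambda\Lambda^{-2}-C\lambda^2(\Lambda^2W+1).$$
The segments are disjoint parts of one path, so their values of $W$ sum to at most $M$. If there are $J$ updates, then
$$d\ \ge\ J(\lambda\Lambda^{-2}-C\lambda^2)-C\lambda^2\Lambda^2M\ \ge\ \tfrac12J\lambda\Lambda^{-2}-1 .$$
Thus $J\le2(d+1)\Lambda^7\sqrt M$. Except with negligible probability, $\sqrt m\,\Lambda^{O(1)}$ trials suffice and every $H_i$ and $K$ is at most $\Lambda^2$. The simulator aborts if these limits are exceeded. Altogether there are $2^{O(\Lambda)}$ negligible errors, so with Lemma 6.2 the total error is at most $\eta$.

*Number of users.* A trial uses $\Lambda^{O(1)}$ estimates and coins with $B\le\sqrt m\,\Lambda^{O(1)}$, each costing $n\Lambda^{O(1)}$ users. The $G_i$ take $O(n\Lambda^2)$ further coins. These have $B=O(\varepsilon)$ and cost $O(\Lambda^2)$ users each. The total over all trials is $\sqrt m\,n\,\Lambda^{O(1)}=\varepsilon n^{3/2}\Lambda^{O(1)}$. ∎

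## 7 A Matching Separation with Logarithmic Records

### 7.1 The Key Chasing Problem $\mathcal{KC}$

Let $s$ be sufficiently large, and let $\mathbb F$ be a field of size $q\in[s^8,2s^8]$. An instance of $\mathcal{KC}(s)$ consists of keys $k_1,\dots,k_s\in\mathbb F$, with $k_0=0$. A record is a pair $(j,\ell)$, where $j$ is uniform in $[s]$ and $\ell:\mathbb F\to\mathbb F$ is a uniform affine function subject to $\ell(k_{j-1})=k_j$. The goal is to output $k_s$. Records have $O(\log s)$ bits.

### 7.2 Bounds for $\mathcal{KC}$

**Theorem 7.1.** *$\mathrm{SC}^{\varepsilon,\mathrm F}(\mathcal{KC}(s))=O(s^2\log s/\varepsilon^2)$ and $\mathrm{SC}^{\varepsilon,\mathrm S}(\mathcal{KC}(s))=\Omega(s^3\log s/\varepsilon^2)$.*

Taking $n=\Theta(s^2\log s/\varepsilon^2)$ gives the lower bound in Theorem 1.4.

*Proof.* For the upper bound, let the record $(j,\ell)$ give $z_{<j}$ the label $\ell(z_{j-1})$, where $z_0=0$. Lemma 4.4 and induction on $j$ give $z_j=k_j$ for all $j$.

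For the lower bound, draw the keys independently and uniformly. Let $P^{(j)}$ be the distribution obtained from $P$ by giving every record with index above $j$ an unconstrained uniform affine function. For $g:\mathcal X\to[-1,1]$ and unconstrained $\ell$, put
$$g_i(a,b)=\mathbb E[g(i,\ell)\mid\ell(a)=b]-\mathbb E\,g(i,\ell).$$
The values $\ell(a)$ are uniform and pairwise independent. For uniform $b$ we therefore have $\mathbb E_b\,g_i(a,b)=0$, and Bessel's inequality gives $\sum_a\mathbb E_b\,g_i(a,b)^2\le1$. Also,
$$g(P)-g(P^{(j)})=\frac1s\sum_{i>j}g_i(k_{i-1},k_i).\tag{6}$$

An $\varepsilon$-private randomizer $R$ can be written as $\Pr[R(x)=y]=\nu(y)(1+2\varepsilon g^y(x))$, where $\nu$ is its law on one fixed record and $|g^y|\le1$. The factor in parentheses is at least $1/e$. Hence, for all distributions $P'$ and $P''$,
$$\chi^2\big(R(P')\,\|\,R(P'')\big)\le11\varepsilon^2\,\mathbb E_{y\sim\nu}\big(g^y(P')-g^y(P'')\big)^2 .\tag{7}$$

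Consider a sequential protocol with $(s-1)T$ users, where $T=\lfloor s^2\ln q/(88\varepsilon^2)\rfloor$. Divide the users, in speaking order, into $s-1$ windows of length $T$. In a *hybrid* experiment, the users in window $j$ draw from $P^{(j)}$. The hybrid transcript is independent of $k_s$, so it succeeds with probability at most $1/q$. We show that the hybrid is close to the real experiment.

Fix a user in window $j$ of the hybrid. The history determines that user's randomizer $R$. Given the history and $k_1,\dots,k_j$, the later keys are still independent and uniform, so the summands in (6) are martingale differences. By (7),
$$\mathbb E\,\chi^2\big(R(P^{(j)})\,\|\,R(P)\big)\le\frac{11\varepsilon^2}{s^2}\Big(\mathbb E\,\psi(k_j)+\frac sq\Big),\qquad\psi(a)=\mathbb E_{y\sim\nu}\,\mathbb E_b\,g^y_{j+1}(a,b)^2 .$$
The function $\psi$ is nonnegative, depends only on the history, and satisfies $\sum_a\psi(a)\le1$.

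To bound $\mathbb E\,\psi(k_j)$, compare the hybrid with a variant in which window $j$ draws from $P^{(j-1)}$. In the variant, $k_j$ is independent of the history, so $\psi(k_j)^2$ has mean at most $1/q$. Since $|g(P^{(j)})-g(P^{(j-1)})|\le2/s$, inequality (7) shows that the likelihood ratio of the hybrid to the variant, up to our user, has second moment at most
$$(1+44\varepsilon^2/s^2)^T\le q^{1/2}.$$
By Cauchy–Schwarz, $\mathbb E\,\psi(k_j)\le q^{-1/4}\le s^{-2}$ in the hybrid.

Now apply the chain rule and $\mathrm{KL}\le\chi^2$ to the joint law of the keys and the transcript:
$$\mathrm{KL}(\text{hybrid}\,\|\,\text{real})\le sT\cdot\frac{22\varepsilon^2}{s^4}=O\Big(\frac{\log s}s\Big).$$
By Pinsker's inequality, the real success probability tends to $0$ as $s$ grows. ∎

## 8 Discussion and Open Problems

Full interaction gives at most an exponential advantage. Exponentially long records are necessary for that advantage, and they also suffice. Three questions remain.

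1. We have determined the exponents of $n$ and $d$ separately, but not the joint dependence. What is the worst-case sequential sample complexity when $n$ and $d$ are polynomially related?
2. The problem $\mathcal{AL}$ has many valid answers, each exponentially long in $d$, and its family of labelings is not explicit. How large a separation can a decision problem have?
3. Our simulators bound the number of users, not the running time. When does an efficient fully interactive protocol have an efficient sequential simulation with comparable sample complexity?
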